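# A Sharp Lower Bound on the Number of Threshold Tests for Sensor Attack Detection under Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the residue of the encrypted state observer of Jang, Lee, and Kim can be shortened when the measurements carry bounded noise. For a plant with $n$ states and $p$ sensors, at most $k$ of them attacked, that observer compares $n\binom pk$ linear channels with a threshold. If all pass, its error in the infinity norm is at most three times a natural noise level. One block of $n$ channels can always be dropped, and we show that in the worst case almost nothing more can. For every fixed $1\le k<p$ and arbitrarily large $n$, we construct a plant on which $N$ threshold tests without false alarms can certify $\gamma$ times the noise level only if
$$N\ge n\Big(\tbinom pk-1\Big)-O(\gamma\sqrt n\ln^2 n).$$
The estimator may be nonlinear. The tests may be real or, under mild conditions on the threshold and the quantizer, modular. A second family, with $n\le p$ and $p$ at least polynomial in $k$, requires $p^{\Omega(k/\gamma^2)-1}$ tests for stable linear time-invariant filters over the reals, even with $\chi^2$-type tests and a latched alarm. Neither bound applies to a detector that solves a linear program.

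## 1. Introduction

Homomorphic encryption lets an untrusted server run a controller without seeing its signals, but the server then cannot tell whether those signals have been falsified. Jang et al. (2024) addressed this with an encryption scheme that discloses a chosen linear residue. On that basis, Jang et al. (2025) built a state observer that detects attacks on $k$ out of $p$ sensors. Their residue compares the state estimate with the estimate from every set of $p-k$ sensors. It has $n\binom pk$ channels, each produced by its own encrypted observer and compared with a threshold. Because it tolerates modular overflow, they prefer it to the projection residue of Lee et al. (2018), which has at most $np$ channels. They leave the reduction of its cost for future work.

Banks indexed by sensor subsets are also common without encryption (Chong et al., 2015; Nakahira and Mo, 2018). The error that a stealthy attack can cause against a given detector has been bounded, for example, by Lee et al. (2018) and Stafström et al. (2026). Mao et al. (2022) showed that reconstructing the state under attack is NP-hard. However, that result does not restrict detection, and we know of no lower bound on the number of tests needed for a prescribed accuracy.

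In this paper, we add bounded measurement noise to the model of Jang et al. (2025) and show that their long residue is then needed for a reason unrelated to overflow. For fixed $p$ and $k$ and large $n$, the worst-case trade-off for threshold tests is abrupt. With $n(\binom pk-1)$ tests, the error is at most three times the noise level. If any fixed fraction of these tests is given up, the factor three becomes at least of order $\sqrt n/\ln^2n$, however the tests and the estimator are redesigned. Up to logarithms, this is no better than what the projection residue achieves in real arithmetic.

The key idea is to build a bank of oscillators whose attack-free data fill a large Euclidean ball, and then to choose the state coordinates at random. The last step follows the random polytope method of Gluskin (1981) and Szarek (1990). Sparse approximation of coefficient matrices was used within that method by Tikhomirov (2018) and Friedland (2026). Our lemma differs in that it counts vertices to first order, for random vectors that are strongly dependent.

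Then, we give a second example, based on a theorem of Kashin (1977). It shows that exponential growth in $k$ persists when $n\le p$, the tests are quadratic, and the alarm is latched.

*Notation:* We write $[p]=\{1,\dots,p\}$, and $\|\cdot\|$ is the (induced) infinity norm. The symbols $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_F$ denote the $\ell_1$, Euclidean (spectral), and Frobenius norms. Vertical stacking is written $[v_1;v_2]$, and $v_\Lambda$ stacks the blocks of $v$ indexed by $\Lambda$. The Moore–Penrose inverse is $(\cdot)^\dagger$, and rounding is $\lceil\cdot\rfloor$. Elements of $\mathbb Z_q$ are represented in $[-q/2,q/2)$.

## 2. Preliminaries and Problem Setting

### 2.1 Partial Observers and the Subset Residue

The plant is
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+w(t)+a(t),\tag{1}$$
with state $x(t)\in\mathbb R^n$, known input $u(t)$, output $y(t)\in\mathbb R^p$, attack $a(t)$, and noise $\|w(t)\|\le\delta$, where $\delta>0$. Fix $1\le k<p$, and let $\mathcal P$ be the collection of the $P:=\binom pk$ subsets of $[p]$ of size $p-k$.

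**Assumption 1.** There is a set $\Lambda\in\mathcal P$ with $a_\Lambda(t)\equiv0$.

**Assumption 2.** The pair $(A,C_\Lambda)$ is observable for every $\Lambda\in\mathcal P$.

We recall the observer of Jang et al. (2025). Let $z_i=\Phi_ix\in\mathbb R^{l_i}$ be the part of the state observable from sensor $i$, in observable canonical form. That is, $\Phi_i$ has full row rank, $\Phi_iA=F_i\Phi_i$, and $C_i=J_i\Phi_i$. Here $J_i=[0,\dots,0,1]$, and $F_i$ is a companion matrix with ones on the subdiagonal and last column $L_i$. The partial observer
$$\hat z_i(t+1)=(F_i-L_iJ_i)\hat z_i(t)+\Phi_iBu(t)+L_iy_i(t)$$
has a nilpotent shift as its state matrix. Hence every unattacked sensor satisfies
$$\|\hat z_i(t)-z_i(t)\|\le\bar\delta:=\delta\max_j\|L_j\|_1\qquad\text{for } t\ge l_{\max}:=\max_j l_j.\tag{2}$$

Put $\Phi=[\Phi_1;\dots;\Phi_p]$ and $l=\sum_il_i\le np$, and define
$$\hat x=\Phi^\dagger\hat z,\qquad \hat x_\Lambda=\Phi_\Lambda^\dagger\hat z_\Lambda,\qquad \kappa=\max\Big\{\|\Phi^\dagger\|,\ \max_{\Lambda\in\mathcal P}\|\Phi_\Lambda^\dagger\|\Big\}.$$
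We call $\kappa\bar\delta$ the *noise level*. It bounds the error of $\hat x_\Lambda$ whenever $\Lambda$ is unattacked.

The *subset residue* stacks $\hat x_\Lambda-\hat x$ over all $\Lambda\in\mathcal P$. Without an attack its norm is at most $2\kappa\bar\delta$, and whenever this inequality holds, $\|x-\hat x\|\le3\kappa\bar\delta$. In Jang et al. (2025) there is no measurement noise. The same constants appear there, up to rounding errors, with the initial mismatch of the partial observers in place of $\bar\delta$.

### 2.2 Problem Setting

Fix a time $t$ and a signal bound $M$. A *scenario* is a solution of (1) that satisfies Assumption 1 and has $\|u(\tau)\|\le M$ and $\|Cx(\tau)\|\le M$ for all $\tau$. Its *data* are the samples $u(\tau),y(\tau)$ for $\tau\le t$. A *threshold test* is an inequality $|\rho|\le\epsilon$ of one of two kinds:

- *Real:* $\rho$ is a real affine function of the data.
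- *Modular:* $\rho$ is an affine function over $\mathbb Z_q$ of the quantized data $\lceil u(\tau)/\mathsf s\rfloor$, $\lceil y(\tau)/\mathsf s\rfloor$. We require $\epsilon<q/4$ and a common step $\mathsf s\le\delta/n$.

Every residue channel of a linear observer, of any order and possibly time-varying, gives such a function $\rho$. Comparisons made before time $t$ are allowed, and each counts as a test. The two conditions on modular tests hold in the regime of Jang et al. (2025), where the quantization is fine and the modulus is large.

**Definition 3.** A *certificate* of size $N$ and loss $\gamma\ge1$ consists of $N$ threshold tests and an arbitrary function $\hat x$ of the data, such that

1. every attack-free scenario passes all the tests, and
2. every scenario that passes all the tests satisfies $\|x(t)-\hat x\|\le\gamma\kappa\bar\delta$.

We ask how small $N$ can be for a given $\gamma$. The subset residue has size $nP$ and loss 3. The next proposition collects the elementary upper bounds, in which
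$$D:=n(P-1).$$

**Proposition 4.** Let Assumption 2 hold and let $t\ge l_{\max}$. In real arithmetic, the following statements hold.

1. There is a certificate of size $D$ and loss 3.
2. The projection residue $r=(I-\Phi\Phi^\dagger)\hat z$ gives a certificate of size $l$ and loss $1+\sqrt l$.
3. The test $\min_\chi\|r-\Phi\chi\|\le\bar\delta$, which is a linear program and not a threshold test, meets both requirements of Definition 3 with $\gamma=3$.

*Proof.* Let $\Lambda\in\mathcal P$ be unattacked.

For 1, fix $\Lambda_0\in\mathcal P$, output $\hat x_{\Lambda_0}$, and test $\|\hat x_\Gamma-\hat x_{\Lambda_0}\|\le2\kappa\bar\delta$ for $\Gamma\ne\Lambda_0$. Both requirements follow from (2) and the triangle inequality.

For 2, test $\|r\|\le\sqrt l\,\bar\delta$. This holds without an attack because $\|I-\Phi\Phi^\dagger\|\le\sqrt l$. The error bound follows from $\Phi_\Lambda(\hat x-x)=(\hat z-z)_\Lambda-r_\Lambda$.

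For 3, the test asks for some $\chi$ with $\|\hat z-\Phi\chi\|\le\bar\delta$. Without an attack, $\chi=x$ works. Any such $\chi$ satisfies $\|x-\chi\|\le2\kappa\bar\delta$ and $\|\hat x-\chi\|\le\kappa\bar\delta$. ∎

The first design tolerates overflow for the same reason as the subset residue. Its estimate is congruent to an unattacked estimate minus a small residue.

## 3. Lower Bound for Threshold Tests

This section shows that $D$ is asymptotically the least size of a certificate in the worst case. Throughout, $c$ and $c'$ denote positive constants that depend only on $p$ and $k$ and may change between occurrences.

### 3.1 Three Ingredients

Let $b$ be a multiple of $2P$. Let $F\in\mathbb R^{b\times b}$ be the companion matrix with last column $[-1;0;\dots;0]$, and let $J=[0,\dots,0,1]$. Then $F$ is a signed permutation matrix. Its eigenvalues are the roots of $\omega^b=-1$, which form $b/2$ conjugate pairs. The left eigenvectors $f_\omega=b^{-1/2}[1,\omega,\dots,\omega^{b-1}]$ are the rows of a unitary matrix.

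We use the following case of Haviv and Regev (2015, Theorems 1.1 and 3.7). For large $b$ and $s\le b$, there is $m=O(s\ln^3b)$ with the following property. Form $G$ from $m$ independent uniformly chosen rows of this unitary matrix, multiplied by $\sqrt{b/m}$. With probability tending to one as $b,s\to\infty$,
$$\tfrac12\|g\|_2^2\le\|Gg\|_2^2\le\tfrac32\|g\|_2^2\quad\text{for every $s$-sparse } g.\tag{3}$$

The first lemma splits the frequencies into classes, each of which approximates any signal well in the infinity norm.

**Lemma 5.** For large $b$, there are real orthogonal projectors $\Pi_\Gamma$, $\Gamma\in\mathcal P$, of rank $b/P$, that commute with $F$, sum to $I$, and satisfy
$$\min_{v'}\|v-\Pi_\Gamma v'\|\le c'\,b^{-1/2}(\ln b)^{3/2}\,\|v\|_2\qquad\text{for all } v\in\mathbb R^b.$$

*Proof.* Take $s=\lfloor cb/\ln^3b\rfloor$, with $c$ so small that $m\le b/(2P)$.

Suppose that (3) holds and $Gg=0$. Split $g$ into blocks $g^0,g^1,\dots$ of $s$ entries, in order of decreasing magnitude. Then $\sum_{j\ge1}\|g^j\|_2\le\|g\|_1/\sqrt s$, and (3) gives $\|g^0\|_2\le\sqrt3\sum_{j\ge1}\|g^j\|_2$. Thus
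$$\|g\|_2\le3\|g\|_1/\sqrt s.\tag{4}$$

Complete the conjugate pairs of the sampled frequencies, at random, to a set $\Omega$ of exactly $b/(2P)$ pairs. By symmetry, $\Omega$ is uniformly distributed. The projector $\Pi=\sum_{\omega\in\Omega}f_\omega^*f_\omega$ is real and commutes with $F$, and $\Pi g=0$ implies $Gg=0$. So, with probability tending to one, a uniformly random $\Omega$ satisfies (4) on $\ker\Pi$.

In a uniformly random partition of the pairs into $P$ equal classes, each class is uniformly distributed. By the union bound, some partition satisfies (4) for every class. Finally, duality gives
$$\min_{v'}\|v-\Pi v'\|=\max\{g^\top v:\ \Pi g=0,\ \|g\|_1\le1\}\le3\|v\|_2/\sqrt s.\qquad∎$$

Next, we assign a sensor gain matrix to each class. Let $\Lambda_0=\{k+1,\dots,p\}$. For $\Psi\in\mathbb R^{p\times(p-k)}$ with $\Psi_\Lambda$ invertible, define the $(p-k)\times k$ matrix $E_\Lambda(\Psi)$ by
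$$E_\Lambda(\Psi)\,\alpha=\Psi_\Lambda^{-1}[\alpha;0]_\Lambda,\qquad\alpha\in\mathbb R^k.$$
It describes how a signal on the first $k$ sensors moves the estimate obtained from $\Lambda$.

**Lemma 6.** There are matrices $\Psi^\Gamma\in\mathbb R^{p\times(p-k)}$, $\Gamma\in\mathcal P$, such that

1. every $\Psi^\Gamma_\Lambda$, $\Lambda\in\mathcal P$, has an inverse of spectral norm at most one;
2. the columns of all the $\Psi^\Gamma$ together span $\mathbb R^p$;
3. the $P-1$ tuples $(E_\Lambda(\Psi^\Gamma))_{\Gamma\in\mathcal P}$, $\Lambda\ne\Lambda_0$, are linearly independent.

*Proof.* Fix $\Gamma\ne\Lambda_0$ and $i\in\Gamma\cap[k]$. Choose a matrix $\Psi^\circ$ whose rows other than row $i$ are in general position, and whose row $i$ is a generic element of the span of the rows in $\Gamma\setminus\{i\}$. Then $\Psi^\circ_\Lambda$ is singular only for $\Lambda=\Gamma$. Moreover, $\Psi^\circ_\Gamma\xi=(e_i)_\Gamma$ has no solution, where $e_i$ is the $i$-th unit vector.

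Let $\Psi\to\Psi^\circ$ through matrices with no vanishing maximal minor. Then $E_\Gamma(\Psi)$ diverges, while the other $E_\Lambda(\Psi)$ stay bounded. We can therefore choose $\Psi^\Gamma$ with
$$\|E_\Gamma(\Psi^\Gamma)\|_F>\sum_{\Lambda\ne\Gamma}\|E_\Lambda(\Psi^\Gamma)\|_F.$$
This proves 3, since a nontrivial linear relation would fail at the index $\Gamma$ of its largest coefficient.

Choose $\Psi^{\Lambda_0}$ with no vanishing maximal minor. The conditions imposed so far are open, and $P(p-k)\ge p$, so a small perturbation gives 2. Multiplying all the matrices by a large constant gives 1. ∎

The last lemma states that random coordinates cannot all be controlled by noticeably fewer linear constraints than there are coordinates.

**Lemma 7.** Fix $\nu\in\mathbb N$ and $\sigma\in(0,1]$, and let $n$ be sufficiently large in terms of $\nu$ and $\sigma$. Suppose that $U_1,\dots,U_\nu\in\mathbb R^{n\times d}$ satisfy $\|U_j\|_2\le1$ and
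$$\Big\|\sum_j\alpha_jU_j\Big\|_F^2\ge\sigma n\|\alpha\|_2^2\qquad\text{for all }\alpha\in\mathbb R^\nu.\tag{5}$$
Then there is an invertible $Q\in\mathbb R^{n\times n}$, with rows of Euclidean norm at most 2, such that $V=[QU_1;\dots;QU_\nu]$ has the following property. For every integer $\Delta\in[\sqrt n,\nu n]$ and any $N=\nu n-\Delta$ row vectors with $\|h_i\|_2\le1$, some $v\in\mathbb R^d$ satisfies
$$|h_iv|\le1\ \ \forall i,\qquad\|v\|_2\le\sqrt n,\qquad\|Vv\|\ge c_{\nu,\sigma}\frac{\Delta}{\sqrt{n\ln n}},$$
where $c_{\nu,\sigma}>0$ depends only on $\nu$ and $\sigma$.

*Proof.* Let $Q$ have independent $\mathcal N(0,1/n)$ entries and rows $Q_i$. With probability tending to one, $Q$ is invertible and all $\|Q_i\|_2\le2$.

*One subspace.* For a unit vector $\beta=[\beta_1;\dots;\beta_\nu]\in\mathbb R^{\nu n}$, we have $\beta^\top V=\sum_iQ_i\big(\sum_j\beta_{j,i}U_j\big)$. By independence and (5),
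$$\mathbb E\|\beta^\top V\|_2^2=\frac1n\sum_i\Big\|\sum_j\beta_{j,i}U_j\Big\|_F^2\ge\sigma.$$
Hence $\mathbb E\|XV\|_F^2\ge\sigma\Delta$ for every fixed orthogonal projector $X$ of rank at least $\Delta$.

As a function of the standard Gaussian matrix $\sqrt nQ$, the quantity $\|XV\|_F$ is $\sqrt{\nu/n}$-Lipschitz. A $\lambda$-Lipschitz function of a standard Gaussian vector has variance at most $\lambda^2$, and it falls $\eta$ below its mean with probability at most $e^{-\eta^2/(2\lambda^2)}$ (Ledoux, 2001). So $\mathbb E\|XV\|_F\ge\frac34\sqrt{\sigma\Delta}$ for large $n$, and
$$\Pr\Big(\|XV\|_F\le\tfrac12\sqrt{\sigma\Delta}\Big)\le e^{-\sigma\Delta n/(32\nu)}.$$

*All sparse subspaces.* Set
$$s=\Big\lfloor\frac{\sigma\Delta}{64\nu^2\ln(2\nu n)}\Big\rfloor,$$
so that $1\le s\le n$ for large $n$. Consider the integer $\nu n\times N$ matrices $Z$ whose rows have $\ell_1$ norm at most $s$. There are at most $(2N+1)^{s\nu n}\le e^{\sigma\Delta n/(64\nu)}$ of them.

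Let $X_Z$ project onto the orthogonal complement of the column space of $Z$. Its rank is at least $\Delta$. By the union bound, we can fix $Q$ such that
$$\|X_ZV\|_F>\tfrac12\sqrt{\sigma\Delta}\qquad\text{for all }\Delta\text{ and }Z.\tag{6}$$

*Arbitrary constraints.* Let $H=[h_1;\dots;h_N]$, and let $g$ be the maximum of $\|Vv\|$ subject to $\|Hv\|\le1$ and $\|v\|_2\le\sqrt n$. By polarity, each row of $V$ has the form $g(\mu H+e)$ with $\|\mu\|_1\le1$ and $\|e\|_2\le n^{-1/2}$.

We now apply Maurey's sampling argument (Pisier, 1981). Average $s$ independent vectors, each equal to $\operatorname{sign}(\mu_i)h_i$ with probability $|\mu_i|$ and to zero with the remaining probability. The mean squared distance of this average from $\mu H$ is at most $1/s$. Taking a good outcome for each row gives a matrix $Z$ as above with
$$\|V-(g/s)ZH\|_F\le2g\sqrt{\nu n/s}.$$
Since $X_ZZ=0$, it follows from (6) that $g\ge\frac14\sqrt{\sigma\Delta s/(\nu n)}$, which is the claimed bound. ∎

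### 3.2 Proposed Plant and Lower Bound

The following theorem gives a single plant on which the first design of Proposition 4 is nearly optimal for every loss well below $\sqrt n/\ln^2n$.

**Theorem 8.** For every $1\le k<p$, there are constants $c'$ and $n_0$ with the following property. For every multiple $n\ge n_0$ of $2(p-k)\binom pk$, there is a plant with $n$ states and $p$ sensors, satisfying Assumption 2, on which every certificate obeys
$$N\ \ge\ n\Big(\tbinom pk-1\Big)-c'\gamma\sqrt n\,\ln^2n.\tag{7}$$
This holds for all $\delta>0$, $M\ge n\delta$, and $t\ge0$.

*Proof.* **Step 1: The plant.** Put $b=n/(p-k)$ and $d=kb$. With the matrices of Lemmas 5 and 6, define
$$\Theta=\sum_\Gamma\Psi^\Gamma\otimes\Pi_\Gamma\in\mathbb R^{pb\times n},\qquad U_\Lambda=\sum_\Gamma E_\Lambda(\Psi^\Gamma)\otimes\Pi_\Gamma\in\mathbb R^{n\times d}.$$
We regard $\Theta$ as $p$ blocks of $b$ rows. Then $\Theta_\Lambda^{-1}=\sum_\Gamma(\Psi^\Gamma_\Lambda)^{-1}\otimes\Pi_\Gamma$. The matrices $\Theta_\Lambda^{-1}$, $\Theta^\dagger$, and $U_\Lambda$ have spectral norm at most one, and $\|\Theta\|_2\le c'$. Moreover,
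$$\Big\|\sum_{\Lambda\ne\Lambda_0}\alpha_\Lambda U_\Lambda\Big\|_F^2=\frac bP\sum_\Gamma\Big\|\sum_{\Lambda\ne\Lambda_0}\alpha_\Lambda E_\Lambda(\Psi^\Gamma)\Big\|_F^2.$$
By Lemma 6, condition (5) therefore holds with $\nu=P-1$ and some $\sigma$ depending only on $p$ and $k$. Take $Q$ and $V$ from Lemma 7, let $B$ be arbitrary, and set
$$A=Q(I_{p-k}\otimes F)Q^{-1},\qquad\Phi=\Theta Q^{-1},\qquad C_i=J\Phi_i.$$

Since each $\Pi_\Gamma$ commutes with $F$, we have $\Phi_iA=F\Phi_i$. Every $\Phi_\Lambda$ is invertible. Hence Assumption 2 holds, and the $\Phi_i$ are exactly the matrices of Section 2.1, with $F_i=F$, $l=pb$, and $\bar\delta=\delta$. The rows of $\Phi^\dagger=Q\Theta^\dagger$ and $\Phi_\Lambda^{-1}=Q\Theta_\Lambda^{-1}$ have Euclidean norm at most 2, so
$$\kappa\le2\sqrt{pb}\le c'\sqrt n.\tag{8}$$

**Step 2: Attack-free data.** For $v=[v_1;\dots;v_p]\in\mathbb R^{pb}$, consider the data $u\equiv0$ and $y_i(\tau)=JF^{\tau-t}v_i$. We refer to them as "the data $v$". Each output sample is a coordinate of $v$, up to sign.

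Suppose that $v=\Phi\chi+v'+v''$, where $\|\Phi\chi\|\le M$, $\|v'\|\le\delta$, and $v''$ is supported on at most $k$ blocks. Then the data $v$ arise in a scenario with $x(t)=\chi$, in which $v'$ generates the noise and $v''$ generates the attack.

Choose a basis $\psi_1,\dots,\psi_p$ of $\mathbb R^p$, where $\psi_j$ is a column of some $\Psi^{\Gamma_j}$. Any $v$ can be written as $\sum_j\psi_j\otimes v^j$ with $\|v^j\|_2\le c'\|v\|_2$. Every vector $\psi_j\otimes\Pi_{\Gamma_j}v'$ lies in the image of $\Theta$, which is that of $\Phi$. Applying Lemma 5 to each $v^j$ shows that $v$ is within $\delta$ of this image, in the infinity norm, whenever
$$\|v\|_2\le R:=c\,\delta\sqrt n/(\ln n)^{3/2}.$$
For large $n$ we have $R+\delta\le M$. So all data in this ball are attack-free and must pass every test.

**Step 3: The tests.** From now on, $v$ is supported on the first $k$ blocks and is identified with a point of $\mathbb R^d$. We also restrict it to the lattice $v=\mathsf s\bar v$, $\bar v\in\mathbb Z^d$, taking $\mathsf s=\delta/n$ if no test is modular. Note that
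$$\mathsf s\sqrt d\le c'R\,(\ln n)^{3/2}/n.\tag{9}$$
In particular, $\mathsf s\sqrt d\le R/4$ for large $n$. We claim that each test has a row vector $h$, with $\|h\|_2\le1$, such that every lattice point with $|hv|\le3R/4$ passes it.

Write the test as $|\rho(\bar v)|\le\epsilon$, and put $\rho_0=\rho(0)$ and $\bar h_i=\rho(e_i)-\rho_0$. For a real test, $\rho(\bar v)=\rho_0+\bar h\bar v$.

For a modular test, this identity holds modulo $q$. If $\bar v$ and $\bar v+e_i$ are lattice points of the ball, then $\rho(\bar v+e_i)-\rho(\bar v)$ and $\bar h_i$ are congruent. Both have magnitude at most $2\epsilon<q/2$, so they are equal. Each lattice point of the ball is reached from the origin by unit steps inside the ball. The identity is thus exact on the ball.

In both cases, symmetry gives $|\rho_0|+|\bar h\bar v|\le\epsilon$ on the lattice points of the ball. If $\bar h=0$, the test always passes and we take $h=0$. Otherwise, let $h=\bar h/\|\bar h\|_2$. Rounding the entries of $(R/\mathsf s)h^\top$ towards zero gives a lattice point of the ball, and therefore
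$$\frac{3R}{4\mathsf s}\|\bar h\|_2\le\Big(\frac R{\mathsf s}-\sqrt d\Big)\|\bar h\|_2\le\epsilon-|\rho_0|.$$
Hence $|hv|\le3R/4$ implies $|\rho_0+\bar h\bar v|\le\epsilon$, which proves the claim.

**Step 4: Two scenarios with the same data.** Let $\Delta=D-N$. If $\Delta<\sqrt n$, then (7) holds with $c'\ge1$. Otherwise, apply Lemma 7 to the vectors $h$ of Step 3. This gives a point $v^*$ with $\|Vv^*\|\ge g:=c\Delta/\sqrt{n\ln n}$.

Let $v$ be a lattice point nearest to $Rv^*/2$. It lies within Euclidean distance $\mathsf s\sqrt d/2\le R/8$ of $Rv^*/2$. So it passes all the tests, and $\|v\|_2\le R\sqrt n$. The rows of $V$ have Euclidean norm at most 2, and $g\ge c/\sqrt{\ln n}$. For large $n$, (9) then gives
$$\|Vv\|\ge Rg/2-\mathsf s\sqrt d\ge Rg/4.$$
Thus, for some $\Lambda\ne\Lambda_0$, the vector $\chi=QU_\Lambda v=\Phi_\Lambda^{-1}v_\Lambda$ satisfies $\|\chi\|\ge Rg/4$. For large $n$, it also satisfies $\|\Phi\chi\|\le c'\|v\|_2\le M$.

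The data $v$ arise in two scenarios. In the first, $x(t)=0$ and the sensors in $[k]$ are attacked. In the second, $x(t)=\chi$ and the sensors outside $\Lambda$ are attacked, because $v-\Phi\chi$ vanishes on $\Lambda$. Both pass the tests and produce the same estimate, so $2\gamma\kappa\delta\ge Rg/4$. Substituting (8) and the values of $R$ and $g$ yields
$$\gamma\ge\frac{c\,\Delta}{\sqrt n\,\ln^2n},$$
which is (7). ∎

For a constant loss, Theorem 8 and Proposition 4 show that the least size on these plants is $(1-o(1))\,n(\binom pk-1)$. They also determine what a shorter residue can achieve. For a fixed $\eta>0$ and any budget $l\le N\le(1-\eta)D$, the least loss at a time $t\ge l_{\max}$ satisfies
$$c\,\eta\,\frac{\sqrt n}{\ln^2n}\ \le\ \gamma\ \le\ 1+\sqrt{np}.$$
For example, when $p=5$ and $k=2$, a residue with $9n$ channels has loss 3. One with $8.9n$ channels is no better, up to logarithms, than the projection residue with $5n/3$ channels.

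## 4. Quadratic Tests and Latched Alarms

Theorem 8 needs $n$ to exceed $\binom pk$, uses scalar tests, and counts comparisons at different times separately. This section shows that exponential growth in $k$ does not depend on any of these features.

We work over $\mathbb R$, with $u\equiv0$ and no bound on the initial state. Consider a Schur stable linear time-invariant filter of any order, started at zero and driven by $y$. Its outputs are an estimate $\hat x(t)$ and $N\ge1$ residue vectors $r_j(t)$ of any dimensions. The alarm is raised permanently as soon as some $\|r_j(t)\|_2$ exceeds one. This includes $\chi^2$-type tests over finite windows.

We say that the filter has *asymptotic loss* $\gamma$ if

1. without an attack, $\limsup_t\|r_j(t)\|_2\le1$ for all $j$, and $\limsup_t\|x(t)-\hat x(t)\|\le\gamma\kappa\bar\delta$;
2. the same error bound holds under every attack that satisfies Assumption 1 and never raises the alarm.

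The subset residue, suitably scaled, achieves $\gamma=3$ with $N=n\binom pk$.

**Theorem 9.** There is an absolute constant $c>0$ such that the following holds for all integers $k\ge2$ and $d\ge k^6$. Some plant with $n=3d$ states and $p=(6k+1)d$ sensors satisfies Assumption 2, and every filter for it with $N$ residues has asymptotic loss
$$\gamma\ \ge\ c\,\sqrt{\frac{k}{1+\log_pN}}.$$

*Proof.* **Step 1: The plant.** By Kashin (1977), there is an absolute constant $c_0\in(0,1]$ and, for every $d$, a matrix $O\in\mathbb R^{d\times2d}$ with $OO^\top=I$ and $\|O^\top\theta\|_1\ge c_0\sqrt{2d}\,\|\theta\|_2$ for all $\theta$.

Put $W=\sqrt{k/(2d)}\,O$. Then $\|W^\top\theta\|_1\le\sqrt k\|\theta\|_2$. By duality, the image of the cube $[-1,1]^{2d}$ under $W$ contains the Euclidean ball of radius $c_0\sqrt k$.

Let $T=[I_d,\,W]$, $\beta=d/k$, $A=I$, and $B=0$. Write the state as $x=Q\zeta$, with $\zeta=[\zeta';\zeta'']\in\mathbb R^d\times\mathbb R^{2d}$. There are two kinds of sensors:

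- $d$ *fine* sensors, which measure $\beta T\zeta$;
- $2k$ identical *coarse* sensors for each coordinate of $\zeta$.

The first row of the invertible matrix $Q$ is $\mathbf 1^\top T/k$, so $x_1$ is the mean of the noise-free fine readings. The other rows of $Q$ are chosen so small that the corresponding rows of $C^\dagger$ and of all $C_\Lambda^\dagger$ have $\ell_1$ norm at most one. Assumption 2 holds, $\Phi=C$, and $\bar\delta=\delta$.

Every unbiased linear estimate of $x_1$ has the following form for some $\theta\in\mathbb R^d$:
$$\text{fine weights }(\mathbf 1-\theta)/d,\qquad\text{weights on the copies of }\zeta_j\text{ summing to }(T^\top\theta)_j/k.\tag{10}$$

**Step 2: $\kappa\le4$.** Delete at most $k$ sensors. Let $S$ be the set of deleted fine sensors, and let $m_j\in[k,2k]$ be the number of remaining copies of $\zeta_j$.

The first row of the pseudoinverse is the estimate (10) of least Euclidean norm with $\theta_i=1$ on $S$. It weights the copies of each $\zeta_j$ equally. With $\operatorname{diag}(1/m_j)=\operatorname{diag}(Y',Y'')$, its vector $\theta$ minimizes
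$$\|\mathbf 1-\theta\|_2^2+\beta^2\theta^\top(Y'+WY''W^\top)\theta.$$
For $i\notin S$, stationarity gives $(1+\beta^2/m_i)\theta_i=1-\beta^2(WY''W^\top\theta)_i$.

Write $\theta=\mathbf 1_S+\theta'$, where $\mathbf 1_S$ is the indicator vector of $S$. Since $\|WY''W^\top\|_2\le1/(2d)$, we obtain
$$\|\theta'\|_2\le\frac{2k\sqrt d}{\beta^2}+\frac kd\big(\sqrt k+\|\theta'\|_2\big).$$
As $d\ge k^6$ and $k\ge2$, this implies $\|\theta'\|_1\le\sqrt d\,\|\theta'\|_2\le1$. The $\ell_1$ norm of the first row is therefore at most
$$\Big(1+\frac1d\Big)+\frac{k+1}k+\sqrt{\frac{k+1}k}<4.$$

**Step 3: Steady-state gains.** Let $K$ and $H_j$ be the steady-state gains from $y$ to $\hat x$ and to $r_j$. Apply the first requirement with constant noise and arbitrarily large initial states. This gives
$$KC=I,\qquad\|K\|\le4\gamma,\qquad H_jC=0,\qquad\|H_jw\|_2\le1\ \text{ for }\|w\|\le\delta.$$

Let $G_j$ be $\beta\delta$ times the fine columns of $H_j$. Because $H_jC=0$, the fine readings of the state $\delta\zeta$ produce the same residue as minus its coarse readings. Hence $\|G_jT\zeta\|_2\le1$ whenever $\|\zeta\|\le1$.

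Averaging over sign vectors $\zeta'$ with $\zeta''=0$ gives the first bound below, and taking $\zeta'=0$ gives the second:
$$\|G_j\|_F\le1,\qquad\|G_j\|_2\le\frac1{c_0\sqrt k}.\tag{11}$$
Call a fine sensor *heavy for $j$* if its column in $G_j$ has Euclidean norm above $k^{-3/2}$. By (11), at most $k^3$ sensors are heavy for each $j$.

We may assume $\gamma\le\sqrt k$, since otherwise there is nothing to prove. The first row of $K$ has the form (10), with $\|\theta\|_1/k\le\|K\|\le4\sqrt k$. So at most $8k^{3/2}$ fine sensors have $\theta_i>1/2$.

**Step 4: The attack.** Let $s=\lceil6\log_p(4N)\rceil$, which is at most $6(1+\log_pN)$. Draw a set $S$ of $k$ fine sensors uniformly at random.

The set $S$ contains a sensor with $\theta_i>1/2$ with probability at most $8k^{5/2}/d<3/4$. For each $j$, it contains $s$ sensors that are heavy for $j$ with probability at most
$$\tbinom ks(k^3/d)^s\le(k^4/d)^s\le p^{-s/6}\le\frac1{4N},$$
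where we used $k^4\le d^{2/3}$ and $p\le d^2$.

Fix a set $S$ for which none of these events occurs. Splitting it into non-heavy and heavy sensors and using (11) gives, for every $j$,
$$\|G_j\mathbf 1_S\|_2\le k\cdot k^{-3/2}+\frac{\sqrt s}{c_0\sqrt k}\le\frac2{c_0}\sqrt{\frac sk}.$$
Let $\mu=(c_0/4)\sqrt{k/s}$, and let $a^*$ equal $\mu\beta\delta$ on $S$ and zero elsewhere. Then $\|H_ja^*\|_2\le1/2$ for all $j$, whereas
$$(Ka^*)_1\ge\mu\beta\delta\cdot\frac k{2d}=\frac{\mu\delta}2.$$

Finally, take $x\equiv0$, $w\equiv0$, and $a(t)=\min\{t/t_0,1\}\,a^*$. The impulse response of the filter decays exponentially, so $\sup_t\|r_j(t)-H_ja(t)\|_2=O(1/t_0)$. For large $t_0$, the alarm is never raised, and $\hat x(t)\to Ka^*$. The second requirement gives $4\gamma\ge\mu/2$, which proves the theorem. ∎

Theorem 9 implies $N\ge p^{c^2k/\gamma^2-1}$. For a constant loss and large $k$, the subset residue therefore has the right exponent up to a constant factor. Any bank whose size is a fixed polynomial in $n$ and $p$ loses a factor of order $\sqrt k$ on these plants.

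**Remark 10.** Both theorems count tests. In the architecture of Jang et al. (2025), each test has its own encrypted observer, so Theorem 8 also bounds the number of those observers. A different architecture could disclose only a row basis of the residue matrix, which has at most $l$ rows, and form the other channels in plaintext. That would save ciphertexts, but not comparisons. In real arithmetic, the comparisons can be avoided by the linear program of Proposition 4.

**Remark 11.** Both theorems are worst-case statements that need $\delta>0$, and they say nothing about noise-free detection. They measure noise and error in the infinity norm, as Jang et al. (2025) do. They are thus consistent with Theorem 1 of Lee et al. (2018), whose bounds use Euclidean norms.

## 5. Conclusion

We have shown that, under bounded noise and for fixed $p$ and $k$, the worst-case number of threshold tests needed for a constant loss is $(1-o(1))\,n(\binom pk-1)$ as $n$ grows along the dimensions of Theorem 8. The subset residue is therefore asymptotically optimal among threshold tests once one block is removed. For stable time-invariant filters over the reals, quadratic tests and latched alarms do not remove the exponential dependence on $k$. Two questions remain open: the exact order of the second term in (7), and whether the linear programming test can be made to tolerate overflow without disclosing the state.
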